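# Few quadratic constraints capture Hilbert's tenth problem over ℚ in few unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis [1990] proved that a feasible system of linear inequalities and one quadratic inequality has a rational solution of polynomial length. We ask what remains of this bound with a fixed number $k\ge3$ of quadratic inequalities, assuming that a rational solution exists. We show that the shortest one can have $2^{\Omega(n^{k-1})}$ digits, where $n$ is the number of variables. Moreover, a computable bound exists for every fixed $k$ if and only if Hilbert's tenth problem over $\mathbb Q$ is decidable for every fixed number of unknowns. As a byproduct, integer feasibility is undecidable with linear constraints and three quadratic inequalities.

## 1 Few quadratic inequalities perform many multiplications

A *$k$-system* is a list of constraints on $\mathbf x\in\mathbb R^n$ of the form
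$$q_1(\mathbf x)\le0,\ \ldots,\ q_k(\mathbf x)\le 0,\qquad A\mathbf x\ge\mathbf b,$$
where the $q_i$ are polynomials of degree at most two and all coefficients are integers. The number of variables and the number of linear constraints are unrestricted. A *certificate* is a rational solution, and $\mathrm{RQL}_k$ is the language of $k$-systems that have one.

Vavasis [1990] placed quadratic programming in **NP** by showing that every feasible 1-system has a certificate of polynomial length. Del Pia, Dey and Molinaro [2017] extended this to mixed-integer solutions. For larger $k$ a feasible system may have only irrational solutions, so the natural hope is for a short certificate whenever there is any certificate. Bienstock, Del Pia and Hildebrand [2023] constructed systems whose certificates are all exponentially long, but they use repeated squaring, so that $k$ grows with $n$. For fixed $k$ the evidence from the reals is encouraging. Following Barvinok [1993], Grigoriev and Pasechnik [2005] showed that an algebraic solution of $k$ real quadratic equations can be found in polynomial time.

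We show that the hope fails for every $k\ge3$. Section 2 constructs $k$-systems whose shortest certificates have $2^{\Omega(n^{k-1})}$ digits. The later sections determine what an upper bound of any kind would require. Let $\mathrm H_d$ be the problem of deciding whether an integer polynomial in $d$ unknowns, of arbitrary degree, has a rational zero. We give computable reductions
$$\mathrm H_{k-2}\ \le\ \mathrm{RQL}_k\ \le\ \mathrm H_{2k^3+4k^2+5}.$$
Skolem's classical device (see Matiyasevich [1993]) also turns a Diophantine equation into quadratic equations, but it spends one equation on each multiplication. Here $k$ is independent of the degree in the first reduction, and the number of unknowns is independent of $n$ in the second. We make no claim about $k=2$ or about the complexity of real feasibility. The theorems are collected at the end of Section 5.

The rest of this section describes the device behind our lower bounds. It is a version of the familiar fact that two orthogonal vectors in a solid light cone are parallel.

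Put $r=k-2\ge1$. Let $Q$ be an integer quadratic form on $\mathbb R^N$, and let $Q(\xi,\eta)$ be the symmetric bilinear form with $Q(\xi,\xi)=Q(\xi)$. Let $\tau$ be an integer linear form. Call $(Q,\tau)$ *admissible* if $Q$ is positive definite on the hyperplane $\tau=0$. For an admissible pair, consider the following $k$-system in the vectors $\xi,\eta_1,\ldots,\eta_r\in\mathbb R^N$:
$$
\begin{gathered}
Q(\xi)\le0,\qquad 2Q(\xi,\eta_j)\ge0\quad(1\le j\le r),\qquad \sum_{j=1}^r Q(\eta_j)\le0,\\
\tau(\xi)\ge1,\qquad \tau(\eta_j)\ge0\quad(1\le j\le r).
\end{gathered}\tag{1}
$$
Given a solution, set $z_j=\tau(\eta_j)/\tau(\xi)\ge0$. We claim that
$$\eta_j=z_j\xi\ \text{ for all } j,\qquad\text{and}\qquad Q(\xi)=0\ \text{ if }\mathbf z\ne0.\tag{2}$$
Indeed,
$$\sum_jQ(\eta_j-z_j\xi)=\sum_jQ(\eta_j)-2\sum_jz_jQ(\xi,\eta_j)+\|\mathbf z\|^2Q(\xi).$$
Each of the three terms on the right is nonpositive. Each vector $\eta_j-z_j\xi$ lies in the hyperplane on which $Q$ is positive definite. Hence these vectors vanish, and so do the three terms. This proves (2).

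Conversely, if $\tau(\xi)\ge1$, $Q(\xi)=0$ and $\mathbf z\ge0$, then $\xi$ and the vectors $\eta_j=z_j\xi$ satisfy (1).

For a coordinate $v$ of $\xi$, we write $v^{(j)}$ for the matching coordinate of $\eta_j$. By (2) it equals $z_jv$. Thus every such product may appear in a *linear* constraint.

## 2 Long certificates when $k$ is at least three

The plan is to force one variable $u$ to be positive and extremely small, while $1/u$ is the abscissa of a point on the elliptic curve
$$E:\quad Y^2=X^3-2 .$$
We need two facts about $E$. The standard theory used here is in Silverman [2009].

First, $E(\mathbb Q)$ is dense in $E(\mathbb R)$. The group $E(\mathbb R)$ is a circle, since $X^3-2$ has one real root. The point $(3,5)$ has infinite order by the Nagell–Lutz theorem, since its double has abscissa $129/100$. Its multiples are therefore dense.

Second, there is a constant $C$ with the following property. If $(X,Y)\in E(\mathbb Q)$ and $X$ is written as a fraction with $\ell$ binary digits in all, then
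$$|X|\le C\ell^{\,C}.\tag{3}$$
The deduction follows Lang [1964] and uses a theorem of David and Hirata-Kohno [2009]. Let $\wp$ be the Weierstrass function of $E$. Fix numbers $\omega_0,\ldots,\omega_t$, each of which is a period or a point where $\wp$ is algebraic. The theorem gives a constant $C'$ such that, for all $B\ge2$ and all integers $|\beta_i|\le B$, the sum $\sum\beta_i\omega_i$ is either zero or at least $B^{-C'}$ in absolute value.

To obtain (3), identify $E(\mathbb R)$ with $\mathbb R/\omega\mathbb Z$. Let $\omega_1,\ldots,\omega_t$ represent a basis of $E(\mathbb Q)$ modulo torsion, and let $\omega_0$ be $\omega$ divided by the order of the torsion subgroup. The point $(X,Y)$ is represented by a nonzero number $\zeta=\sum\beta_i\omega_i$ in $[-\omega/2,\omega/2]$. Its canonical height is $O(\ell)$ and is a positive definite form in $\beta_1,\ldots,\beta_t$. So these integers are $O(\sqrt\ell)$, and hence so is $\beta_0$. Now (3) follows from $|X|=|\wp(\zeta)|=O(|\zeta|^{-2})$.

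We turn to the construction. Fix an even integer $m\ge4$. For $\mathbf p=(p_0,\ldots,p_m)$ put
$$\sigma_+(\mathbf p)=\sum_i p_i,\qquad \sigma_-(\mathbf p)=\sum_i(-1)^ip_i .$$
Since $m$ is even, $\sum_{i=0}^m z^{2i}=\big(\sum_{i=0}^m z^i\big)\big(\sum_{i=0}^m(-z)^i\big)$. Therefore
$$\|\mathbf p\|^2=\sigma_+(\mathbf p)\,\sigma_-(\mathbf p)\quad\text{whenever } p_i=p_0z^i\text{ for all } i.\tag{4}$$

Let $\xi$ consist of four scalars $w,u,s,y$ and of vectors $\mathbf e_0,\ldots,\mathbf e_r,\mathbf p\in\mathbb R^{m+1}$. Take $\tau(\xi)=w$ and
$$
Q(\xi)=\sum_{j=0}^r\big[\|\mathbf e_j\|^2-w\sigma_-(\mathbf e_j)\big]+\big[\|\mathbf p\|^2-u\sigma_-(\mathbf p)\big]+(m+1)\big[u^2-ws\big]+y^2+2s^2-wu .
$$
This pair is admissible because $|u\sigma_-(\mathbf p)|\le\frac12\big(\|\mathbf p\|^2+(m+1)u^2\big)$.

Extend the notation of Section 1 by $z_0=1/2$ and $v^{(0)}=v/2$. Add the following linear constraints to (1), clearing denominators where necessary:
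$$
\begin{aligned}
&w=1,\qquad \sigma_+(\mathbf e_j)=1,\qquad e_{j,i+1}=e_{j,i}^{(j)}\quad(0\le j\le r,\ 0\le i<m),&&(5)\\
&w^{(j)}=e_{j-1,m}\quad(1\le j<r),\qquad w^{(r)}=e_{r-1,m}+u,&&(6)\\
&\sigma_+(\mathbf p)=u,\qquad p_{i+1}=p_i^{(r-1)}\quad(0\le i<m),\qquad s=u^{(r)}-p_m,&&(7)\\
&e_{r,m}\le u\le2e_{r,m},\qquad u\le e_{r-1,m}.&&(8)
\end{aligned}
$$
The resulting $k$-system has $n=(k-1)\big(k(m+1)+4\big)\le2k^2m$ variables. It has $O(n)$ nonzero coefficients, each at most $2m+2$ in absolute value.

Consider any real solution. By (2) and (5),
$$e_{j,i}=\frac{z_j^i}{1+z_j+\cdots+z_j^m}.$$
Write $\varphi(z)=z^m/(1+z+\cdots+z^m)$, so that $e_{j,m}=\varphi(z_j)\le z_j^m$. By (6) we have $z_j=\varphi(z_{j-1})$ for $1\le j<r$. It follows that $a=\varphi(z_{r-1})$ is a rational number, independent of the solution, with
$$0<a\le2^{-m^r},\qquad z_r=a+u .$$
By (7), $\mathbf p=u\,\mathbf e_{r-1}$, and so $s=z_ru-ua=u^2$. Constraint (8) says that
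$$\varphi(a+u)\le u\le2\varphi(a+u),\qquad u\le a.\tag{9}$$
Since $z_r\ge0$, the first inequality gives $u\ge0$. Then $z_r>0$, and the same inequality gives $u>0$. The other two inequalities give
$$0<u\le2(2a)^m\le2^{\,m+1-m^{r+1}}\le2^{-m^{k-1}/2}.\tag{10}$$

All the bracketed terms of $Q(\xi)$ vanish, by (4) and because $s=u^2$. Since $\mathbf z\neq0$, (2) also gives $Q(\xi)=0$, which now reads
$$y^2=u-2u^4.\tag{11}$$
In other words, $(1/u,\,y/u^2)$ lies on $E$. If the solution is rational, (3) and (10) show that $u$ has at least $c\,2^{c\,m^{k-1}}$ digits, where $c>0$ is an absolute constant.

It remains to show that a rational solution exists. The continuous function $u-\frac32\varphi(a+u)$ is negative at $u=0$. It is positive at $u=a$, because $a\le1/16$ and so $\frac32(2a)^m\le24a^4<a$. It therefore has a zero in $(0,a)$, and (9) holds on an open interval around that zero. On this interval $1/u>16$, so $1/u$ is the abscissa of a real point of $E$. By density there are rationals $u$ and $y$ satisfying both (9) and (11).

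Define $\mathbf z$, $\mathbf e_j$, $\mathbf p$, $s$ and $w$ by the formulas above. Then $\xi$ is rational and $Q(\xi)=0$. Together with $\eta_j=z_j\xi$, it satisfies (1) and (5)–(8).

## 3 Reduction from equations in $k-2$ unknowns

Let $f,g,h\in\mathbb Z[z_1,\ldots,z_r]$. We construct a $k$-system that has a certificate if and only if there are $y\in\mathbb Q$ and a nonzero $\mathbf z\in\mathbb Q^r$ with $\mathbf z\ge0$ such that
$$y^2=f(\mathbf z),\qquad g(\mathbf z)>0,\qquad h(\mathbf z)=0.\tag{12}$$

Choose $D\ge1$ so that the three degrees are at most $2D$. Introduce a variable $e_\alpha$ for each monomial $\mathbf z^\alpha$ of degree at most $2D$. For a polynomial $p$ of degree at most $2D$, let $\hat p(\mathbf e)$ be the linear form obtained by replacing each $\mathbf z^\alpha$ with $e_\alpha$. Let $\tau(\mathbf e)$ be the linear form obtained in this way from $(1+\|\mathbf z\|^2)^D$.

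The multinomial theorem gives
$$(1+\|\mathbf z\|^2)^{2D}=\sum_{|\alpha|\le2D}c_\alpha\mathbf z^{2\alpha}$$
with positive integers $c_\alpha$. Set
$$\Lambda(\mathbf e)=\sum_\alpha c_\alpha e_\alpha^2-\tau(\mathbf e)^2.\tag{13}$$
This form satisfies $\Lambda(\mathbf e)\ge\|\mathbf e\|^2$ when $\tau(\mathbf e)=0$. It vanishes whenever $e_\alpha=t\,\mathbf z^\alpha$ for all $\alpha$.

Let $\xi=(\mathbf e,a)$, where $a$ is one more scalar, and put
$$Q(\xi)=C\Lambda(\mathbf e)+a^2-e_0\hat f(\mathbf e).$$
Here $C$ is one plus the sum of the absolute values of the coefficients of $f$, which makes $(Q,\tau)$ admissible. With $\epsilon_j$ denoting the $j$th unit vector, add to (1) the constraints
$$e_{\alpha+\epsilon_j}=e_\alpha^{(j)}\quad(|\alpha|<2D,\ 1\le j\le r),$$
$$e_0\ge1,\qquad\sum_je_{\epsilon_j}\ge1,\qquad\hat g(\mathbf e)\ge1,\qquad\hat h(\mathbf e)=0 .$$

In a certificate, (2) gives $e_\alpha=t\,\mathbf z^\alpha$ with $t=e_0\ge1$ and $\mathbf z\ge0$ rational. The last three constraints give $\mathbf z\ne0$, $g(\mathbf z)>0$ and $h(\mathbf z)=0$. Finally $0=Q(\xi)=a^2-t^2f(\mathbf z)$, so (12) holds with $y=a/t$.

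Conversely, given $y$ and $\mathbf z$, take $e_\alpha=t\,\mathbf z^\alpha$, $a=ty$ and $\eta_j=z_j\xi$. This is a certificate for every large integer $t$.

For fixed $k$ and densely written polynomials, the construction takes polynomial time. The restrictions on $\mathbf z$ are removed by testing $\mathbf z=0$ directly and trying all $2^r$ changes of sign. Taking $f=0$ and $g=1$ then reduces $\mathrm H_{k-2}$ to $\mathrm{RQL}_k$.

The polynomial $g$ allows more. Suppose that the equations in (12) have finitely many rational solutions and that $\mathrm{RQL}_k$ is decidable. Having found the values $\mathbf z_1,\ldots,\mathbf z_l$, let $g$ be a positive integer multiple of $\prod_i\|\mathbf z-\mathbf z_i\|^2$ with integer coefficients. Ask whether another solution exists, and search for it if so. This procedure lists all the solutions and then halts.

## 4 Reduction to few unknowns when a solution is regular

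We now begin the converse reduction. In this section we give a condition on a *real* solution that guarantees a certificate nearby. Fix a $k$-system and put
$$\rho=2k^2+3k .$$

Let $W\subseteq\mathbb R^n$ be an affine subspace, let $I\subseteq\{1,\ldots,k\}$, and let $\mathbf x\in W$. Let $V$ be the real vector space spanned by the restrictions to $W$ of the $q_i$ with $i\in I$. Gradients and Hessians of members of $V$ are taken within $W$. Call $(W,I,\mathbf x)$ *regular* if the following three conditions hold.

- **(a)** We have $q_i(\mathbf x)=0$ for $i\in I$ and $q_i(\mathbf x)<0$ for $i\notin I$. Each linear constraint either is strict at $\mathbf x$ or holds with equality on all of $W$.
- **(b)** Every nonzero member of $V$ has a nonzero gradient at $\mathbf x$.
- **(c)** Every nonzero member of $V\otimes\mathbb C$ has a Hessian of rank at least $\rho$.

We claim that if $(W,I,\mathbf x)$ is regular and $W$ is defined over $\mathbb Q$, then the system has a certificate.

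The proof uses two published theorems. Leep [1984] proved that $R$ quadratic forms over $\mathbb Q_p$ in more than $2R(R+1)$ variables have a nontrivial common zero.

The second theorem is due to Birch [1962]. Let $F_1,\ldots,F_R$ be integer quadratic forms in $N$ variables, and let $Z\subseteq\mathbb C^N$ be the set where their gradients are linearly dependent. Call a common zero *nonsingular* if it lies outside $Z$. Suppose that $Z$ has codimension greater than $2R(R+1)$ and that there is a nonsingular zero over every $\mathbb Q_p$. If $\mathcal B$ is a small box centered at a nonsingular real zero, then the dilate $P\mathcal B$ contains an integer zero for every large $P$.

To prove the claim, note that by (a) it suffices to find rational points of $W$, arbitrarily close to $\mathbf x$, at which all members of $V$ vanish. If $V=0$ this is immediate.

Otherwise choose rational affine coordinates on $W$ and a basis of $V$ with integer coefficients. Homogenize the basis to quadratic forms $F_1,\ldots,F_R$ in $N=\dim W+1$ variables, where $R\le k$. The set $Z$ is the union of the kernels of the nonzero complex combinations of these forms. By (c) each kernel has codimension at least $\rho$, and the combinations are parametrized, up to scaling, by a projective space of dimension $R-1$. Hence
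$$\operatorname{codim}Z\ge\rho-(R-1)\ge2k(k+1)+1 .$$

Since $Z$ is a cone, a generic rational linear subspace of dimension $2k(k+1)+1$ meets it only at the origin. Leep's theorem, applied on that subspace, gives a nonsingular zero over every $\mathbb Q_p$. By (a) and (b), the point $(1,\mathbf x)$ is a nonsingular real zero. Birch's theorem now gives integer zeros whose directions are arbitrarily close to that of $(1,\mathbf x)$. Dividing by the first coordinate proves the claim.

## 5 Reduction to few unknowns when a solution is not regular

Suppose that the system has a certificate $\mathbf x^*$. We shall cut down to a rational subspace on which $\mathbf x^*$ is regular, and count the rational numbers needed to describe that subspace. Removing the members of low rank is an idea from Schmidt [1985]. We must also remove the members that are singular at $\mathbf x^*$. This may take many linear equations, but it takes few parameters.

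Let $I$ index the quadratic constraints that are active at $\mathbf x^*$. Initially let $W$ be the subspace defined by the active linear constraints. Then (a) holds, and it continues to hold on any smaller subspace through $\mathbf x^*$. Write $q_\lambda=\sum_i\lambda_iq_i$. As long as $(W,I,\mathbf x^*)$ is not regular, perform one of the following steps.

*First kind of step: (b) fails.* Since $W$ and $\mathbf x^*$ are rational, there is a $\lambda\in\mathbb Q^k$ such that $q_\lambda|_W$ is a nonzero member of $V$ whose gradient vanishes at $\mathbf x^*$. Replace $W$ by
$$W'=\{\mathbf x\in W:\ \mathbf x\text{ is a critical point of }q_\lambda|_W\}.\tag{14}$$
This is a rational affine subspace containing $\mathbf x^*$. On it $q_\lambda$ is constant and therefore zero. The step lowers $\dim V$ by at least one and uses $k$ rational parameters.

*Second kind of step: (c) fails.* Let $U\subseteq V\otimes\mathbb C$ be the span of all members whose Hessians have rank less than $\rho$, and let $t=\dim U\ge1$. Every automorphism of $\mathbb C$ preserves $U$. So $U$ has a basis $q_{\lambda^1}|_W,\ldots,q_{\lambda^t}|_W$ with $\lambda^1,\ldots,\lambda^t\in\mathbb Q^k$.

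Let $K$ be the space of directions in $W$ along which these $t$ polynomials have identically zero derivative. It is a rational linear subspace. For one quadratic polynomial whose Hessian has rank less than $\rho$, the directions with identically zero derivative have codimension at most $\rho$. Since $U$ is spanned by $t$ such polynomials,
$$\dim W-\dim K\le t\rho .$$
Replace $W$ by $W'=\mathbf x^*+K$. All members of $U$ vanish on $W'$, so $\dim V$ drops by at least $t$.

To describe $W'$ economically, choose a set $J$ of coordinates of $\mathbb R^n$ that form a coordinate system on $K$. Extend it by a set $J'$ to a coordinate system on $W$, so that $|J'|\le t\rho$. There is exactly one point of $W'$ with $\mathbf x_J=0$, and it is rational. If $\gamma$ lists its coordinates in $J'$, then
$$W'=\{\mathbf x\in W:\ \mathbf x_J=0,\ \mathbf x_{J'}=\gamma\}+K.\tag{15}$$
The step is thus described by $J$, $J'$ and at most $t(k+\rho)$ rational parameters, namely the entries of $\lambda^1,\ldots,\lambda^t$ and $\gamma$.

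Initially $\dim V\le k$, and (b) and (c) are vacuous when $V=0$. The process therefore ends with a regular triple. The total number of parameters is at most
$$d=k(k+\rho)=2k^3+4k^2 .$$

Borrowing a word from Vavasis [1990], call the remaining data a *signature*. It consists of the set of active linear constraints, the set $I$, the sequence of kinds of steps, and $t,J,J'$ for each step of the second kind. There are finitely many signatures with at most $k$ steps and at most $d$ parameters, and they can be listed.

For any such signature and any parameter vector $\theta\in\mathbb R^d$, formulas (14) and (15) define a final set $W(\theta)$. (Unused entries of $\theta$ are ignored.) This set is empty or is an affine subspace, and it is defined over $\mathbb Q$ when $\theta$ is rational. Let
$$S=\{\theta\in\mathbb R^d:\ (W(\theta),I,\mathbf x)\text{ is regular for some signature and some real }\mathbf x\}.$$
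We have just shown that a certificate yields a rational point of $S$. Section 4 shows that a rational point of $S$ yields a certificate.

Formulas (14) and (15) and conditions (a)–(c) are first-order statements over the reals. In (c), complex coefficients are written as pairs of reals, and the rank condition is written with $\rho\times\rho$ determinants. By the quantifier elimination of Tarski [1951], we can compute a description of $S$ as a finite union of sets
$$\{\theta:\ h(\theta)=0,\ g_1(\theta)>0,\ \ldots,\ g_l(\theta)>0\},\tag{16}$$
with integer polynomials $h,g_1,\ldots,g_l$ and $l\ge1$.

The number $l$ depends on $n$, so we cannot afford new unknowns for each inequality. Instead we use a product over signs, in the manner of Matiyasevich and Robinson [1975]:
$$\Pi(u)=\prod_{\pm}\big(u\pm\sqrt{g_1}\pm\cdots\pm\sqrt{g_l}\big).$$
This is an integer polynomial in $u,g_1,\ldots,g_l$.

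If all the $g_i$ are positive, its largest root $\sum_i\sqrt{g_i}$ is simple, so $\Pi(u)<0$ for some rational $u$. Suppose instead that $g_1\le0$, say. Let $\Pi_1$ be the same product formed from $g_2,\ldots,g_l$; it has real coefficients. Then for every real $u$,
$$\Pi(u)=\Pi_1(u+\sqrt{g_1})\,\Pi_1(u-\sqrt{g_1})=|\Pi_1(u+\sqrt{g_1})|^2\ge0 .$$

Every positive rational is a sum of four rational squares. Therefore (16) contains a rational point if and only if
$$h(\theta)^2+\big(1+\Pi(u)\,(v_1^2+v_2^2+v_3^2+v_4^2)\big)^2$$
has a rational zero $(\theta,u,\mathbf v)$. Multiplying these polynomials over the members of the union gives a single polynomial in $d+5$ unknowns. This completes the reduction.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. For every $k\ge3$ and every even $m\ge4$, there is a $k$-system with $n\le2k^2m$ variables and $O(n)$ nonzero coefficients, each at most $2m+2$ in absolute value, that has a rational solution, and all of whose rational solutions have at least $c\,2^{c\,m^{k-1}}$ digits. For fixed $k$ this is $2^{\Omega(n^{k-1})}$.*

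PROOF. Section 2 establishes these properties for the system consisting of (1) and (5)–(8). ∎

**Theorem 2** *Let $k\ge3$. Say that $k$-systems have computably bounded certificates if the length of the shortest certificate of each member of $\mathrm{RQL}_k$ is bounded by a computable function of the input length.*

1. *If $k$-systems have computably bounded certificates, then $\mathrm H_{k-2}$ is decidable.*
2. *If $\mathrm H_{2k^3+4k^2+5}$ is decidable, then $k$-systems have computably bounded certificates.*

*Hence such bounds exist for every fixed $k$ if and only if $\mathrm H_d$ is decidable for every fixed $d$.*

*A bound for $k=3$ already yields an algorithm that lists the rational points of any curve $y^2=f(z)$ over $\mathbb Q$ that has finitely many. A bound for $k=4$ yields the same for all affine plane curves over $\mathbb Q$.*

PROOF. A computable bound makes $\mathrm{RQL}_k$ decidable by exhaustive search. Conversely, if $\mathrm{RQL}_k$ is decidable, a bound is computed by finding a certificate for each of its finitely many members of a given length. Part 1 and the statements about curves now follow from Section 3. Part 2 follows from Section 4 and the present section. ∎

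The device of Section 1 also gives an unconditional result for integer solutions. Jeroslow [1973] proved that integer programming with quadratic constraints is undecidable, and the universal equations of Jones [1982] give this for a fixed but large number of constraints. On the other side, one quadratic inequality is in **NP** by Del Pia, Dey and Molinaro [2017], and one quadratic equation with linear inequalities is decidable by Grunewald and Segal [2004].

**Theorem 3** *It is undecidable whether a 3-system has an integer solution. This holds even for a family of 3-systems that differ only in $\mathbf b$. In particular, the length of the shortest integer solution has no computable bound.*

PROOF. By the Davis–Putnam–Robinson–Matiyasevich theorem (see Matiyasevich [1993]), there is a polynomial equation with a parameter $\nu\in\mathbb N$ whose solvability in nonnegative integers is undecidable. Arrange that both sides have nonnegative coefficients. Name the intermediate results, and express each product by $2ab=(a+b)^2-a^2-b^2$. The equation becomes a set of linear equations in nonnegative integers $u_1,\ldots,u_M,s_1,\ldots,s_M$, together with the conditions $s_j=u_j^2$ for all $j$. The parameter appears only in an equation $u_1=\nu$.

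Take $r=1$, and let $\tau$ and $\Lambda$ be as in (13) with $D=M$. Let $\xi$ consist of $e_0,\ldots,e_{2M}$, the $s_j$, four variables $v_1,\ldots,v_4$, and variables $a_{j,i}$ for $1\le j\le M$ and $0\le i\le j$. We identify $u_j$ with $a_{j,0}$. Put
$$Q(\xi)=(2M^4+2)\Lambda(\mathbf e)+\sum_{j=1}^M\sum_{i=0}^j\big(a_{j,i}^2-e_{2i}s_j\big)+\|\mathbf s\|^2+\|\mathbf v\|^2-e_0e_1 .$$
The terms $e_{2i}s_j$ have total absolute value at most
$$2M^2\|\mathbf e\|\,\|\mathbf s\|\le2M^4\|\mathbf e\|^2+\tfrac12\|\mathbf s\|^2,$$
and $|e_0e_1|\le\|\mathbf e\|^2$. So $(Q,\tau)$ is admissible.

Let $T$ be the sum of all entries of $\mathbf u$, $\mathbf s$ and $\mathbf v$. Add to (1) the given linear equations and the constraints
$$e_0=1,\qquad e_{i+1}=e_i^{(1)}\ \ (i<2M),\qquad a_{j,i+1}=a_{j,i}^{(1)}\ \ (i<j),$$
$$\mathbf u,\mathbf s,\mathbf v\ge0,\qquad e_1\ge T+2 .$$

In an integer solution, (2) gives $e_i=z^i$ and $a_{j,i}=z^iu_j$, where $z=e_1\ge T+2$ is an integer. It also gives
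$$0=Q(\xi)=\sum_{i=0}^M\delta_iz^{2i},$$
where
$$\delta_i=\sum_{j\ge i}(u_j^2-s_j)\quad(i\ge1),\qquad\delta_0=\delta_1+\|\mathbf s\|^2+\|\mathbf v\|^2-z .$$
Each $\delta_i$ is an integer between $-T-z$ and $T^2$, so $|\delta_i|<z^2$. The first nonzero $\delta_i$ would have to be divisible by $z^2$. Hence all of them vanish, and $s_j=u_j^2$ for every $j$.

Conversely, suppose that $\mathbf u$ and $\mathbf s$ solve the original problem. Choose a large integer $z$ and write $z-\|\mathbf s\|^2=\|\mathbf v\|^2$ with four nonnegative integers. Then $T=O(\sqrt z)$, so $z\ge T+2$. With $e_i=z^i$ and $a_{j,i}=z^iu_j$, every $\delta_i$ is zero and therefore $Q(\xi)=0$. Thus $\xi$ and $\eta_1=z\xi$ form an integer solution. ∎
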